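# The optimal exponent of approximation schemes for stochastic knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic knapsack problem, each of $n$ items has a profit and an independent random size. One seeks a most profitable set whose total size exceeds the capacity with probability at most $p$. For sizes of kurtosis at most $c^4$, De (SODA 2018) gave an approximation scheme that loses $\epsilon$ in profit and overflow probability, leaves the capacity unchanged, and runs in time $n^{\tilde O(c^4/\epsilon^2)}$. We determine the best possible exponent up to logarithmic factors. It is
$$\kappa=\min\{(c^4/\epsilon^2)^{1/3},\ 1/\epsilon\}.$$

(i) We obtain the same guarantee in time $n^{\tilde O(\kappa)}$. This is $n^{\tilde O(\epsilon^{-2/3})}$ for bounded kurtosis, and $n^{\tilde O(1/\epsilon)}$ with no moment assumption.

(ii) Under the Exponential Time Hypothesis, time $n^{\tilde\Omega(\kappa)}$ is necessary. This holds for every constant $c>1$, and also when $c$ is a power of $1/\epsilon$.

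The algorithm uses the fact that a sum of independent variables is almost periodic at any scale at which it is not anti-concentrated. This lets us summarize the optimal solution by $\tilde O(\kappa)$ additive statistics.

## 1 Introduction

The knapsack problem asks for a most profitable set of items that fits into a given capacity. In its *chance-constrained* version the sizes are independent random variables, and the chosen set must fit with a prescribed probability.

Most approximation schemes for this problem enlarge the capacity slightly, so that sizes can be rounded to a coarse grid. With an exact capacity such rounding fails, because an arbitrarily small shift can move an atom of the total size across the threshold. De [De18] overcame this difficulty for hypercontractive sizes by enumerating $\tilde O(c^4/\epsilon^2)$ items. This is about the number of summands that the Berry–Esseen theorem needs to reach error $\epsilon$. Two issues remain.

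1. Can an algorithm do better than this limit-theorem threshold?
2. Must the exponent of $n$ grow with $1/\epsilon$, and if so, how fast?

We settle both, up to logarithmic factors in the exponent.

### 1.1 Our results

**Definition 1.** An instance consists of independent non-negative sizes $X_1,\dots,X_n$, non-negative rational profits $v_1,\dots,v_n$, a rational capacity $C$ and a risk budget $p$. Write $X_S=\sum_{i\in S}X_i$. The *overflow probability* of $S$ is $\Pr[X_S>C]$, and $\mathsf{OPT}$ is the largest profit of a set with overflow probability at most $p$. An *$(\epsilon,\eta)$ approximation* is a set with overflow probability at most $p+\epsilon$ and profit at least $(1-\eta)\mathsf{OPT}$.

**Definition 2.** For $c\ge1$, a variable $X$ is *$c$-hypercontractive* if $\mathbf E(X-\mathbf EX)^4\le c^4\operatorname{Var}(X)^2<\infty$. This is the $(c,2,4)$-hypercontractivity of [De18]. We allow $c=\infty$, which imposes no condition. Put
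$$\kappa(c,\epsilon)=\min\{(c^4/\epsilon^2)^{1/3},\,1/\epsilon\}.$$

We assume that a finitely supported rational distribution within cdf distance $\zeta$ of $X_i$ can be computed in time polynomial in $1/\zeta$ and the input length. This covers explicitly listed distributions. For efficiently samplable ones, the empirical distribution works with high probability. Our algorithm is otherwise deterministic.

Running times omit a fixed polynomial in the input length. We take $n\ge2$, and $\tilde O$ hides powers of $\log(1/\epsilon)$, which we have not optimized.

#### 1.1.1 A faster approximation scheme

**Theorem 3.** For every $c\in[1,\infty]$, an $(\epsilon,\epsilon)$ approximation for instances with $c$-hypercontractive sizes can be computed in time $n^{\tilde O(\kappa(c,\epsilon))}$.

Up to logarithmic factors, the exponent is thus at most the cube root of the one in [De18]. Theorem 3 follows from a version that loses no profit.

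**Theorem 4.** If, in addition, the profits are integers bounded by $M$, an $(\epsilon,0)$ approximation can be computed in time $n^{\tilde O(\kappa(c,\epsilon))}\cdot\mathsf{poly}(M)$.

A discrete distribution whose atoms all have mass at least $\alpha$ is $\alpha^{-1/4}$-hypercontractive [De18]. So we also improve De's exponent $1/(\alpha\epsilon^2)$ for this class.

**Corollary 5.** For such sizes, an $(\epsilon,\epsilon)$ approximation can be computed in time $n^{\tilde O(\min\{(\alpha\epsilon^2)^{-1/3},\,1/\epsilon\})}$.

#### 1.1.2 A matching lower bound

**Theorem 6.** Assume the Exponential Time Hypothesis (ETH). Let $c>1$ be a constant, or let $c=\lceil\epsilon^{-a}\rceil$ for a rational constant $a>0$. Write $\kappa=\kappa(c,\epsilon)$. There is a constant $A$ such that no $(\epsilon,\epsilon)$ approximation scheme for $c$-hypercontractive sizes runs, for all small $\epsilon$, in time
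$$n^{\kappa/\log^A\kappa}.$$
Nor does one run in time $f(\epsilon)\,n^{\kappa^{1-\eta}}$, for any computable $f$ and constant $\eta>0$. Both statements hold for unit profits and explicitly listed sizes with at most $18$ atoms each.

Taking $a=1/4$ shows that the exponent $1/\epsilon$ for unrestricted sizes is also optimal up to logarithmic factors.

### Prior work

The approximability of this problem was first studied by Kleinberg, Rabani and Tardos [KRT97]. Schemes with exact capacity are known for Poisson sizes [GI99] and Gaussian sizes [GR10]. Shabtai, Raz and Shavitt [SRS18] gave a fully polynomial scheme for Gaussians with a relaxed chance constraint. For general distributions, Bhalgat, Goel and Khanna [BGK11] and Li and Yuan [LY13] gave schemes that enlarge the capacity.

The closest work is [De18]. It also gives faster schemes for Bernoulli sizes and for sizes with a common support of constant size, which we do not improve. It proves no lower bounds.

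### Overview of our techniques

**Proof overview of Theorem 3.** We keep the outer form of De's algorithm, which builds on Servedio's critical index [Ser07]. We enumerate a few items, and we replace the others by a dynamic program that matches additive statistics while minimizing a deterministic shift. The difficulty is that the items we can afford to enumerate are too few to make the sum anti-concentrated at level $\epsilon$. We use the structure of the sum instead, in three steps.

1. We work at the scale where the heaviest unit interval has mass about $\epsilon$. An entropy argument splits the optimum into polylogarithmically many blocks. For each block, the smoothed law of the later blocks is nearly invariant under the typical fluctuations of a single item of the block.

2. Given this invariance, the effect of a block is approximately determined by the four measures $\sum_iP_i^{*s}$, $s\le4$. Here $P_i$ is the law of item $i$, suitably centered.

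3. After enumerating $k$ items of a block, we find a shift $w$ that changes the smoothed law by only $O(c^2/\sqrt k)$. Modulo $w$, the four measures can be summarized by $\tilde O(c^2/(\epsilon\sqrt k))$ numbers. Equating this with $k$ gives $k=(c^4/\epsilon^2)^{1/3}$.

Several ingredients have precedents. That concentration forces additive structure is the theme of inverse Littlewood–Offord theory [Ara81, TV09, NV11]. Almost periods of convolutions appear in [CS10], and shift invariance is used algorithmically in [DLS18]. Controlling shift distances by entropy increments is familiar from random walks [BDKY15]. Step 2 uses a classical Charlier-type expansion. It extends ideas from the compound Poisson signatures of [LY13] and the moment matching theorems of [Roo00, DP15].

**Proof overview of Theorem 6.** Items encode satisfying assignments of single constraints in a 2-CSP with $m$ constraints. Each item makes a jump with probability $1/m$, and two simultaneous jumps test two items for consistency. Expressing equality by two opposite inequalities is borrowed from lower bounds for multidimensional knapsack [KS10, DKM24]. The resulting gap in overflow probability is $\Omega(1/m)$. Adding a large Bernoulli variable to each size makes it hypercontractive, and multiplies the gap by about $\min\{1,c^2/\sqrt m\}$.

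## 2 Some tools from probability theory

Throughout, $\delta>0$ is smaller than a suitable absolute constant and $L=\lceil4\log_2(1/\delta)\rceil$. In Sections 2 and 3, all constants in $O(\cdot)$ are absolute.

### Distances and concentration

Products and powers of measures denote convolutions, and we identify a density with its measure. The law of $X$ is $\mathcal L(X)$, the point mass at $y$ is $E_y$, and $1=E_0$.

For a finite signed measure, $\|\mu\|$ is the total variation norm and $\|\mu\|_{\rm cdf}=\sup_x|\mu((-\infty,x])|$. Thus $\|\mu\|_{\rm cdf}\le\|\mu\|$ and $\|\mu\nu\|_{\rm cdf}\le\|\mu\|_{\rm cdf}\|\nu\|$. We write $\mathrm d_{\rm cdf}(X,Y)=\|\mathcal L(X)-\mathcal L(Y)\|_{\rm cdf}$.

The concentration function is $Q_X(t)=\sup_a\Pr[a\le X\le a+t]$. It does not increase when an independent variable is added, and $Q_X(\lambda t)\le\lceil\lambda\rceil Q_X(t)$ for $\lambda>0$. We write $W_i=X_i-X_i'$, where $X_i'$ is an independent copy of $X_i$.

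**Lemma 7** (Esseen [Ess68]). For independent $X_i$,
$$Q_{\sum_i X_i}(1)=O\Big(\big(\textstyle\sum_i\mathbf E\min(1,W_i^2)\big)^{-1/2}\Big).$$

**Fact 8.** If $X_i$ is $c$-hypercontractive with $c<\infty$ and has variance $\sigma_i^2$, then for every $\sigma>0$,
$$\mathbf E\min(W_i^2,2c^4\sigma^2)\ge\min(\sigma_i^2,\sigma^2).$$

*Proof.* Scaling $X_i$ down if necessary, assume $\sigma_i\le\sigma$. We have $\mathbf EW_i^2=2\sigma_i^2$ and $\mathbf EW_i^4\le8c^4\sigma_i^4$. Now apply $\min(x,b)\ge x-x^2/(4b)$ with $x=W_i^2$ and $b=2c^4\sigma^2$. ∎

**Lemma 9.** Let $\xi$ be independent of $Z$ and $Z'$, with $\mathbf E|\xi|\le a$ for some $a>0$. If $\mathrm d_{\rm cdf}(Z+\xi,Z'+\xi)\le\eta$, then $\mathrm d_{\rm cdf}(Z,Z')\le9\eta+22Q_Z(a)$.

*Proof.* We have $\mathrm d_{\rm cdf}(Z,Z+\xi)\le\mathbf EQ_Z(|\xi|)\le2Q_Z(a)$, and likewise for $Z'$. Since $\Pr[|\xi|\le2a]\ge1/2$,
$$Q_{Z'}(a)\le2Q_{Z'+\xi}(5a)\le2Q_{Z+\xi}(5a)+4\eta\le10Q_Z(a)+4\eta .$$
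The triangle inequality finishes the proof. ∎

### Smoothers

Let $\phi(x)=\frac3{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$. This probability density is bounded by $1$, has a finite first absolute moment, and has Fourier transform supported in $[-1,1]$. By Bernstein's inequality [Boa54, Chapter 11], every integrable $f$ with Fourier transform supported in $[-1,1]$ satisfies $\|f'\|_1\le\|f\|_1$.

**Definition 10.** A *smoother* is a list $\rho_1,\dots,\rho_{3L}$, where each $\rho_j$ is the convolution of $\phi$ with a probability measure. We associate with it
$$R=\rho_1\cdots\rho_{3L},\quad R_0=\rho_1\cdots\rho_{2L},\quad d(y)=\max_j\|(E_y-1)\rho_j\|,\quad\beta=\max_j\|\rho_j'\|.$$

A shift $y$ with small $d(y)$ is an almost period of every $\rho_j$.

**Fact 11.** The function $d$ is even and subadditive, and $0<d(y)\le2$ for $y\ne0$. Moreover $d(y)\le\beta|y|\le|y|$ for all $y$, and $d(y)\ge\beta|y|/2$ for $|y|\le1$.

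*Proof.* The first sentence follows from the triangle inequality and the fact that no probability density is periodic. Bernstein's inequality gives $\|\rho_j''\|\le\|\rho_j'\|\le1$. The rest follows from $\|(E_y-1)\rho_j\|\le|y|\|\rho_j'\|$ and $\|(E_y-1)\rho_j+y\rho_j'\|\le y^2\|\rho_j''\|/2$. ∎

### A moment matching lemma

For a finite family $\mathcal P$ of probability measures, let $\Pi(\mathcal P)$ be the convolution of its members.

**Lemma 12.** Fix a smoother and two finite families $\mathcal P,\mathcal P'$ of probability measures. Suppose that $\int d^2\,\mathrm dP\le\delta^{2/3}$ for every member $P$, and that these integrals sum to at most $A$ over each family. Put $\nu_s=\sum_{P\in\mathcal P}P^s$ and $\nu'_s=\sum_{P\in\mathcal P'}P^s$. If $\|(\nu_s-\nu_s')R_0\|_{\rm cdf}\le\gamma$ for $s=1,2,3,4$, then
$$\|(\Pi(\mathcal P)-\Pi(\mathcal P'))R\|_{\rm cdf}\le e^{O(A+1)}(\gamma+\delta).$$

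*Proof.* Let $\Delta_P=P-1$ and $\eta_P=(\int d^2\,\mathrm dP)^{1/2}$. Then $\|\Delta_P\rho_j\|\le\eta_P$ for all $j$. We will bound products of the $\Delta_P$ by pairing each factor with a different $\rho_j$.

*Step 1: truncating an expansion.* Consider the entire measure-valued function
$$F(z)=\prod_{P\in\mathcal P}(1+z\Delta_P)\,e^{(1-z)\Delta_P},\qquad F(1)=\Pi(\mathcal P).$$
For $z\in[0,1]$, both $1+z\Delta_P$ and $e^{(1-z)\Delta_P}$ are probability measures. In the factor of $F(z+v)$ belonging to $P$, the coefficient of $v^r$ is
$$e^{(1-z)\Delta_P}\,\frac{(-\Delta_P)^r}{r!}\,(1+z\Delta_P-r).$$
For $r=0$ this is a probability measure. For $r=1$ it equals $-z\Delta_P^2e^{(1-z)\Delta_P}$. For $r\ge2$ it is $\Delta_P^r$ times a measure of norm at most $(r+1)/r!$.

Each term in the coefficient of $v^L$ therefore has at most $2L$ factors $\Delta_P$ to be paired. Writing $[v^L]$ for coefficient extraction, we get
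$$\frac{\|F^{(L)}(z)R\|}{L!}\le[v^L]\prod_P\Big(1+\eta_P^2v+\sum_{r\ge2}\frac{r+1}{r!}\eta_P^rv^r\Big)\le2^{-L}e^{O(A)}.$$
The last inequality comes from evaluating the product at $v=2$. Let $T=\sum_{l<L}F^{(l)}(0)/l!$. By Taylor's theorem, $\|(\Pi(\mathcal P)-T)R\|\le2^{-L}e^{O(A)}$. The same holds for $\mathcal P'$ and its truncation $T'$.

*Step 2: comparing the truncations.* Put $m_r=\sum_{P\in\mathcal P}\Delta_P^r$, and define $m_r'$ similarly. Near $z=0$ we have $F(z)=e^{m_1}\exp\big(\sum_{r\ge2}(-1)^{r-1}m_rz^r/r\big)$. Hence
$$T=e^{m_1}\sum_{(n_r):\ \sum_{r\ge2}rn_r<L}\ \prod_{r\ge2}\frac1{n_r!}\Big(\frac{(-1)^{r-1}m_r}r\Big)^{n_r}.\tag{1}$$

Replace each $m_r$ in (1) by $m_r(t)=(1-t)m_r+tm'_r$ and differentiate in $t\in[0,1]$. The derivative has the form
$$\sum_{1\le r<L}\pm\tfrac1r(m'_r-m_r)\,e^{m_1(t)}\,T_r(t),$$
where $T_r(t)$ is a subsum of the sum in (1), evaluated at $m(t)$.

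The measure $e^{m_1(t)}$ is a compound Poisson law. Each term of $T_r(t)$ has fewer than $L$ factors $\Delta_P$, and $\sum_P\eta_P^l\le A\delta^{(l-2)/3}$ in either family for $l\ge2$. So
$$\|T_r(t)\rho_{2L+1}\cdots\rho_{3L}\|\le\exp\Big(\sum_{l\ge2}A\delta^{(l-2)/3}/l\Big)\le e^A .$$
It follows that $\|(T-T')R\|_{\rm cdf}\le e^A\sum_{r<L}\|(m_r-m'_r)R_0\|_{\rm cdf}$.

For $r\ge5$ the summand is at most $2A\delta^{(r-2)/3}$, and these bounds total $O(A\delta)$. For $r\le4$, the measure $m_r-m'_r$ is a combination of $\nu_s-\nu'_s$, $0\le s\le4$, with bounded coefficients. The hypothesis covers $s\ge1$. It also covers $s=0$, since the total mass of $(\nu_1-\nu'_1)R_0$ is $|\mathcal P|-|\mathcal P'|$. These summands are therefore $O(\gamma)$. ∎

## 3 Proof of Theorem 3 and Theorem 4

### Reduction to small profits and finite supports

Theorem 3 follows from Theorem 4 by standard rounding. Guess the largest profit $v$ in an optimal set, and discard all more profitable items. Then replace each $v_i$ by $\lfloor nv_i/(\epsilon v)\rfloor$. This loses at most $\epsilon v\le\epsilon\,\mathsf{OPT}$. (If $\mathsf{OPT}=0$, the empty set suffices.)

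To prove Theorem 4, fix an optimal set $S^*$. We may assume that $\epsilon$ is below a small absolute constant. If $c^4>1/\epsilon$ we set $c=\infty$, which leaves $\kappa$ unchanged. The next proposition is proved in Appendix A.

**Proposition 13.** In polynomial time, the sizes can be replaced by $5c$-hypercontractive variables with $O(n/\epsilon)$ rational atoms each, so that every overflow probability changes by at most $0.03\epsilon$.

We make this replacement and rename $5c$ as $c$. Set
$$\delta=\frac{\epsilon}{\lceil\log_2(1/\epsilon)\rceil^{8}},\qquad\theta=\frac\delta{L^3},\qquad k=\lceil\kappa(c,\delta)\rceil .$$
Then $k=\tilde O(\kappa(c,\epsilon))$ and $\delta^{-2/3}\le k\le2/\delta$.

### Choosing the scale

Clear denominators, so that the sizes and $C$ are integers. Let $Y$ be independent and uniform on $(0,1)$, and put $C^+=C+1$. For every $S$,
$$\Pr[X_S\le C]=\Pr[X_S+Y\le C^+].\tag{2}$$

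Let $h$ be the least integer power of two with $Q_{X_{S^*}+Y}(h)\ge\delta$. It lies between $\delta$ and $2(1+\sum_i\max X_i)$, so the algorithm can try all its possible values. Divide the sizes, $Y$, $C$ and $C^+$ by $h$. Then (2) still holds, and
$$Q_{X_{S^*}}(1)\ge\delta,\qquad Q_{X_{S^*}+Y}(1)\le2\delta.\tag{3}$$

### 3.1 Proof of Theorem 4

We use two lemmas. The first describes the optimal set and is needed only in the analysis.

**Lemma 14.** The non-constant items of $S^*$ can be partitioned into blocks $B_1,\dots,B_q$, with $q=O(L^7)$, so that each $B_t$ has a smoother with the following properties.

1. $R=\mathcal L(X_U)\,\phi^{3L(2L+1)}$ for some $U\subseteq B_{t+1}\cup\dots\cup B_q$.
2. $\sum_{i\in B_t}\mathbf E\,d(W_i)^2\le8$.
3. The set $\{y:d(y)\le1\}$ has Lebesgue measure at most $1/\theta$.

**Definition 15.** A *centered item* is an item $i$ together with an atom $a$ of $X_i$, called its *center*. We identify it with the law $\mathcal L(X_i-a)$. A *sketch* of dimension $D$ declares some centered items *admissible* and assigns each of them a vector in $[-1,1]^D$. Two families of admissible centered items *agree* if their vector sums differ by at most $\delta/D$ in every coordinate.

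**Lemma 16.** In time $(n/\epsilon)^{O(kL^3)}$ one can compute a list of sketches of dimension $O(kL^5)$ with the following property. Let $B$ be a block from Lemma 14 with $|B|>k$. Then there are a set $H_B\subseteq B$ of size $O(k)$, a family $\mathcal P$ obtained by centering the items of $B\setminus H_B$, and a listed sketch such that:

- all members of $\mathcal P$ are admissible;
- every admissible family $\mathcal P'$ that agrees with $\mathcal P$ satisfies $\|(\Pi(\mathcal P)-\Pi(\mathcal P'))R\|_{\rm cdf}=O(\delta)$.

We first deduce the theorem from these lemmas.

**Proof of Theorem 4.** Given a set $H\subseteq[n]$ and a sequence of sketches, a *selection* treats each item outside $H$ in one of three ways:

- it omits the item;
- it centers the item and assigns it to one sketch of the sequence for which it is admissible;
- if the size is constant, it takes the item with that size as its center and assigns it to no sketch.

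In each sketch of dimension $D$, round all vector entries down to multiples of $\delta/(Dn)$. The *state* of a selection consists of its profit and, for each sketch, the sum of the rounded vectors assigned to it. The algorithm is as follows.

1. Enumerate the scale $h$, a set $H$ of $O(kL^7)$ items, and a sequence of $O(L^7)$ listed sketches.
2. By dynamic programming over the items, find for every reachable state a selection with the least sum of centers.
3. For each such selection, let $S$ consist of $H$ and the selected items. Estimate the overflow probability of $S$ to within $\epsilon/8$, and keep $S$ if the estimate is at most $p+\epsilon/2$.
4. Output a most profitable set that was kept.

For the estimate in Step 3, convolve the laws one at a time. After each convolution, replace the result by the uniform distribution on $\lceil8n/\epsilon\rceil$ equally spaced quantiles.

*Running time.* For each $h$, Step 1 has $(n/\epsilon)^{O(kL^{10})}$ choices. There are $M\cdot(n/\epsilon)^{O(kL^{12})}$ states. Since $n/\epsilon\le n^{O(L)}$, the total time is $n^{\tilde O(\kappa)}\mathsf{poly}(M)$.

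*Correctness.* Every kept set has overflow probability at most $p+\epsilon$ in the original instance. It remains to show that a set of profit $\mathsf{OPT}$ is kept.

Take the correct $h$. Let $H$ be the union of the sets $H_B$ and of all blocks with at most $k$ items, and take the sketches supplied by Lemma 16. The set $S^*\setminus H$, centered as in that lemma, is a selection. Let $S$ be the set that the algorithm forms for its state. Then $S$ has profit $\mathsf{OPT}$, and its sum of centers is smaller than that of $S^*$ by some $g\ge0$. For each block $B_t$ with more than $k$ items, the family $\mathcal P_t'$ used by $S$ agrees with the family $\mathcal P_t$ used by $S^*$.

Let $Z=X_{S^*}+Y$ and $Z'=X_S+Y+g$, and let $\xi$ be independent with law $\phi^{3L(2L+1)}$. The law of $Z'+\xi$ is obtained from that of $Z+\xi$ by replacing each factor $\Pi(\mathcal P_t)$ by $\Pi(\mathcal P'_t)$.

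Make these replacements in increasing order of $t$. When block $t$ is treated, all later blocks are still intact. By Lemma 14(1), the other factors therefore multiply to the measure $R$ of block $t$ times a probability measure. By Lemma 16, each replacement costs $O(\delta)$ in cdf distance. Hence $\mathrm d_{\rm cdf}(Z+\xi,Z'+\xi)=O(L^7\delta)$.

Since $\mathbf E|\xi|=O(L^2)$, Lemma 9 and (3) give $\mathrm d_{\rm cdf}(Z,Z')=O(L^7\delta)\le\epsilon/4$. By (2) and $g\ge0$,
$$\Pr[X_S>C]\le\Pr[Z'>C^+]\le\Pr[X_{S^*}>C]+\epsilon/4\le p+0.28\epsilon .$$
So $S$ is kept. ∎

### 3.2 Proof of Lemma 14

Put $u_i=\mathbf E\min(1,W_i^2)$ and $u(T)=\sum_{i\in T}u_i$. By Lemma 7 and (3), $u(S^*)=O(\delta^{-2})$.

Call a density $\mu$ *peaked* if $\int(\mu(x)-\theta)_+\,\mathrm dx>1/2$.

**Claim 17.** Let $U_1,\dots,U_L\subseteq S^*$ be disjoint, possibly empty, and let $\mu_j=\mathcal L(X_{U_j})\phi^{t}$ with $1\le t\le3L$. Then some $\mu_j$ is peaked.

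*Proof.* Suppose none is. Write $\mu_j=a_j+b_j$ with $a_j,b_j\ge0$, where $\|a_j\|\le1/2$ and $b_j\le\theta$ pointwise. Then
$$\mu_1\cdots\mu_L=a_1\cdots a_L+\sum_ja_1\cdots a_{j-1}b_j\mu_{j+1}\cdots\mu_L .$$
The first term has mass at most $2^{-L}$, and the sum has density at most $2\theta$. So every interval of length $O(L^2)$ has mass $O(\delta/L)$.

On the other hand, the left side is the law of a subsum of $X_{S^*}$ plus independent noise of mean absolute value $O(L^2)$. By (3) and Markov's inequality, some interval of length $O(L^2)$ has mass at least $\delta/2$. This is a contradiction. ∎

**Claim 18.** For every $T\subseteq S^*$ and $\lambda>0$ there is $U\subseteq T$ with $u(U)\le2L^2/\lambda$ such that $\rho=\mathcal L(X_U)\phi^{2L+1}$ satisfies
$$\mathbf E\|(E_{W_i}-1)\rho\|^2=O(L^2\lambda+\delta^2)\,u_i\qquad\text{for all }i\in T\setminus U.$$

*Proof.* We use a truncated negative entropy. Let
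$$\Psi(t)=(t+\theta)\ln(1+t/\theta)-t,\qquad\Phi(\mu)=\int\Psi(\mu(x))\,\mathrm dx.$$
Since $0\le\Psi(t)\le t\ln(1+t/\theta)$, every probability density $\mu\le1$ satisfies $0\le\Phi(\mu)\le L$.

The inequality $x\ln x-x+1\ge(\sqrt x-1)^2$ implies
$$\mathbf E[Z\ln Z]-\mathbf EZ\ln\mathbf EZ\ge\operatorname{Var}\sqrt Z$$
for any bounded positive variable $Z$. Apply this to $Z=\mu(x-X_i)+\theta$ and integrate over $x$. With $\psi(x)=\sqrt{\mu(x)+\theta}-\sqrt\theta$, we obtain
$$\Phi(\mu)-\Phi(\mu\,\mathcal L(X_i))\ge\tfrac12\,\mathbf E\|\psi(\cdot-W_i)-\psi\|_2^2.\tag{4}$$

For $j=1,\dots,2L$ in turn, choose $U_j\subseteq T\setminus(U_1\cup\dots\cup U_{j-1})$ to minimize $\Phi(\mathcal L(X_{U_j})\phi)+\lambda u(U_j)$. Let $\mu_j=\mathcal L(X_{U_j})\phi$, let $\psi_j$ be the corresponding function, and let $U=\bigcup_jU_j$.

Comparing $U_j$ with the empty set gives $u(U_j)\le L/\lambda$, so $u(U)\le2L^2/\lambda$. Comparing it with $U_j\cup\{i\}$ and using (4) gives
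$$\mathbf E\|\psi_j(\cdot-W_i)-\psi_j\|_2^2\le2\lambda u_i\qquad(i\in T\setminus U).\tag{5}$$

Let $g_j$ be the measure with density $\psi_j(x)^2$. Pointwise, $\mu_j=g_j+2\sqrt\theta\,\psi_j$, and so $g_j\le\mu_j\le2g_j+\theta$. Thus $\chi_j=\mu_j-g_j$ is non-negative, and it has mass at most $3/4$ whenever $\mu_j$ is peaked. By Claim 17 this happens for at least $L$ indices. Hence $\|\chi_1\cdots\chi_{2L}\|\le(3/4)^L\le\delta$. Now expand
$$\rho=\phi\,\chi_1\cdots\chi_{2L}+\sum_j\phi\,\chi_1\cdots\chi_{j-1}\,g_j\,\mu_{j+1}\cdots\mu_{2L}.$$
By Cauchy–Schwarz, $\|(E_y-1)g_j\|\le2\|\psi_j(\cdot-y)-\psi_j\|_2$. Therefore
$$\|(E_y-1)\rho\|\le2\delta\min(1,|y|)+2\sum_j\|\psi_j(\cdot-y)-\psi_j\|_2 .$$
Set $y=W_i$, square, take expectations and use (5). ∎

We now build the blocks. Start with $T$ equal to the set of non-constant items of $S^*$. While $u(T)>1$, perform the following round.

Set $\lambda=12L^3/u(T)$. Apply Claim 18 a total of $3L$ times, each time to the part of $T$ not yet used. This gives disjoint sets with union $U$, where $u(U)\le u(T)/2$, and a smoother $\rho_1,\dots,\rho_{3L}$. Bounding the maximum in $d^2$ by a sum,
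$$\sum_{i\in T\setminus U}\mathbf E\,d(W_i)^2\le3L\cdot O(L^2\lambda+\delta^2)\,u(T)=O(L^6).$$
Each term is at most $4$, so $T\setminus U$ splits into $O(L^6)$ blocks satisfying property 2. Append them to the list with this smoother, and replace $T$ by $U$.

After $O(L)$ rounds we have $u(T)\le1$. Let $T$ be the last block, with $\rho_j=\phi^{2L+1}$ for all $j$. It satisfies property 2 because $d(y)^2\le4\min(1,y^2)$. Property 1 holds for all blocks by construction.

Finally, suppose that property 3 fails for some block. Let $\omega$ be the uniform density on a subset of $\{d\le1\}$ of measure $1/\theta$. For every $j$ we have $\rho_j\omega\le\theta$ pointwise and $\|\rho_j-\rho_j\omega\|\le1$. Hence $\int(\rho_j-\theta)_+\le\int(\rho_j-\rho_j\omega)_+\le1/2$. So no $\rho_j$ is peaked, which contradicts Claim 17. ∎

### 3.3 Proof of Lemma 16

Fix a block $B$ with $|B|>k$, and its smoother. Let $\Omega$ be the set of all sums of at most four differences of atoms of a single item. It has $\mathsf{poly}(n/\epsilon)$ elements, and it supports $P^s$ for every centered item $P$ and every $s\le4$.

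Given $w,\ell>0$, write
$$y=r(y)+j(y)w,\quad\text{with } r(y)\in[-w/2,w/2)\text{ and } j(y)\in\mathbb Z,$$
and put $z(y)=j(y)w/\ell$. We call $r(y)$ the *residue* of $y$.

**Claim 19.** There are $H_0\subseteq B$ with $|H_0|\le k$, centerings $P_i$ of the items $i\in B\setminus H_0$, and $w,\ell>0$ such that the following hold for $\nu=\sum_{i\in B\setminus H_0}\sum_{s=1}^4P_i^s$.

(a) $d(w)\le w/\ell$ and $d(w)\le4k\delta$.

(b) $\int(d^2+z^2)\,\mathrm d\nu=O(1)$.

(c) $\nu(|z|>1/2)=O(k\delta)$.

Moreover, $(w,\ell)$ belongs to a list of pairs computable in polynomial time, of length $\mathsf{poly}(n/\epsilon)$.

*Proof.* Draw a center $a_i$ from the law of $X_i$. By Markov's inequality, with probability at least $2/3$,
$$\mathbf E\,d(X_i-a_i)^2\le3\,\mathbf E\,d(W_i)^2.\tag{6}$$
If all centers satisfy (6), then subadditivity and Lemma 14(2) give $\int d^2\,\mathrm d\nu=O(1)$.

**Case $k\ge1/\delta$.** Take any such centers, $H_0=\emptyset$, $w=1+2\max_{y\in\Omega}|y|$ and $\ell=w/2$. Then $z$ vanishes on $\Omega$, and (a) follows from $d\le2$.

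**Case $k<1/\delta$.** Now $c<\infty$ and $c^4/k\le(k\delta)^2\le k\delta$. Let $\sigma_i^2=\operatorname{Var}X_i$. Let $H_0$ consist of $k$ items of largest variance in $B$, and let $\sigma^2>0$ be the least variance among them. Put
$$V=\sum_{i\in B}\min(\sigma_i^2,\sigma^2)\in[k\sigma^2,n\sigma^2].$$
By Fact 8, $\sum_{i\in B}\mathbf E\min(W_i^2,2c^4\sigma^2)\ge V$. Comparing this with Lemma 14(2), we find an atom $w>0$ of some $W_i$ with
$$d(w)^2\le\frac8V\min(w^2,2c^4\sigma^2).$$
Let $\ell$ be the power of two in $(\sqrt V/6,\sqrt V/3]$. Then $d(w)\le w/\ell$ and $d(w)^2\le16c^4/k$, which gives (a). Also $w\in\Omega$, and $\ell$ has $O(\log n)$ possible values for each of the at most $n$ values of $\sigma$.

By Chebyshev's inequality, we can choose centers that satisfy both (6) and $|a_i-\mathbf EX_i|\le2\sigma_i$. Then $P_i$ has second moment $O(\sigma_i^2)$ and fourth moment $O(c^4\sigma_i^4)$. Since $\sigma_i\le\sigma$ outside $H_0$,
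$$\int y^2\,\mathrm d\nu=O(V),\qquad\int y^4\,\mathrm d\nu=O(c^4\sigma^2V).$$
We have $|r(y)|\le|y|$, and so $|z(y)|\le2|y|/\ell$. The first bound now gives (b). The second gives $\nu(|z|>1/2)=O(c^4\sigma^2/V)=O(c^4/k)$, which is (c). ∎

By (a), $d(r(y))\le d(y)+|z(y)|$. Hence
$$\int d(r(y))^2\,\mathrm d\nu(y)=O(1).\tag{7}$$

**Anchors.** Go through the residues $r\in r(\Omega)$ with $d(r)\le1/4$ in non-decreasing order of $d(r)$. Declare $r$ an *anchor* if it is more than $1/4$ away from all earlier anchors.

**Claim 20.** There are $O(kL^3)$ anchors.

*Proof.* Consider the intervals $[r,r+1/4]+jw$, where $r$ is any anchor except the rightmost and $j$ is an integer with $0\le j\le1/(2d(w))$. They are disjoint, and by Fact 11 they lie in $\{d\le1\}$. By Lemma 14(3), the number of anchors is at most $1+8d(w)/\theta\le1+32kL^3$. ∎

**Cells.** We partition $\Omega$ into cells of three kinds.

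- A point $y$ is *far* if $|z(y)|>1/2$. By (c), we can partition $\mathbb R$ into $O(k)$ intervals $I$, with breakpoints in $\Omega$, so that each $I$ either is a single point or contains far points of total $\nu$-mass at most $\delta$. The far points in each $I$ form a cell.

- A point that is not far is *anchored* if its residue is within $1/4$ of an anchor. Let $r_0(y)$ be the earliest such anchor, and let $\tau(y)=r(y)-r_0(y)$. Points with the same $r_0(y)$ form a cell. The order of selection ensures $d(r_0(y))\le d(r(y))$. So Fact 11 gives
$$\beta|\tau(y)|\le2d(\tau(y))\le4d(r(y)).\tag{8}$$

- All other points are *loose*. They satisfy $d(r(y))>1/4$, so by (7) their total $\nu$-mass is $O(1)$. Partition $[-w/2,w/2)$ into $O(k)$ intervals $J$, with breakpoints in $r(\Omega)$, so that either $J$ is a single point or the loose points with residue in $J$ have $\nu$-mass at most $1/k$. The loose points with residue in each $J$ form a cell.

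**The sketch.** Let $N_b(y)=\binom{j(y)}b(w/\ell)^b$. Since $|\binom jb|\le|j|^b$ for all integers $j$, we have $|N_b|\le|z|^b$. For $0\le a,b<L$, the *test functions* are
$$\mathbf 1_K\ \ (K\text{ far}),\qquad\mathbf 1_KN_b\ \ (K\text{ loose}),\qquad\mathbf 1_KN_b\,\tau^a\ \ (K\text{ anchored}),$$
where $K$ ranges over the cells and the products are pointwise. There are $O(kL^5)$ test functions, all bounded by $1$ in absolute value.

The algorithm does not know $d$, so we use an upper bound that has a short description. Let $\langle x\rangle$ denote $x$ rounded up to a multiple of $1/n$, and define
$$\bar d(y)=\begin{cases}|z(y)|+\langle d(r_0(y))\rangle+\langle\beta\rangle|\tau(y)|&\text{if $y$ is anchored,}\\2&\text{otherwise.}\end{cases}$$
Subadditivity and (a) give $d\le\bar d$ on $\Omega$. By (8) and the definition of the cells, $\bar d(y)=O(d(r(y))+|z(y)|+1/n)$. Since $\|\nu\|\le4n$, it follows from (b) and (7) that
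$$\int\bar d^{\,2}\,\mathrm d\nu=O(1).\tag{9}$$

A centered item $P$ is admissible if $\int\bar d^{\,2}\,\mathrm dP\le\delta^{2/3}$. Its vector consists of this integral and of the numbers $\int f\,\mathrm dP^s$, for all test functions $f$ and $1\le s\le4$. Let $D$ be the resulting dimension.

The sketch is determined by $(w,\ell)$, $\langle\beta\rangle$, the ordered anchors $r$ with their values $\langle d(r)\rangle$, and the breakpoints. These are $O(kL^3)$ parameters, each with $\mathsf{poly}(n/\epsilon)$ possible values. Enumerating them gives the list required by the lemma.

Let $H_B$ consist of $H_0$ and all $i$ for which $P_i$ is inadmissible. By (9), $|H_B|\le k+O(\delta^{-2/3})=O(k)$. Let $\mathcal P$ consist of the remaining $P_i$.

**Agreement implies closeness.** Let $\mathcal P'$ be admissible and agree with $\mathcal P$. By (9) and agreement in the first coordinate, the integrals $\int\bar d^{\,2}\,\mathrm dP$ sum to $O(1)$ over each family. So Lemma 12 applies with $A=O(1)$, and we use its notation $\nu_s,\nu'_s$.

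Fix $1\le s\le4$ and $x\in\mathbb R$, and let $G(y)=R_0((-\infty,x-y])$. It suffices to prove
$$\Big|\int G\,\mathrm d(\nu_s-\nu'_s)\Big|=O(\delta).\tag{10}$$

We first note that
$$\int\bar d^{\,2}\,\mathrm d(\nu_s+\nu'_s)=O(1).\tag{11}$$
For $\nu_s\le\nu$ this follows from (9). For $\nu_s'$, observe that on an anchored cell $\bar d^{\,2}$ is within a factor $3$ of $z^2+\langle d(r_0)\rangle^2+\langle\beta\rangle^2\tau^2$. If $w/\ell\le1$, we write $z^2=2N_2+(w/\ell)N_1$. If $w/\ell>1$, then $z=0$ on the cell. Thus $\bar d^{\,2}$ is everywhere within a factor $3$ of a combination of test functions with bounded coefficients. Agreement now gives (11).

We approximate $G$ on each cell by test functions. Let $\nabla G(y)=G(y+w)-G(y)$. Placing each difference and each derivative on a different factor of $R_0$ gives
$$|\nabla^bG^{(a)}|\le d(w)^b\beta^a\le(w/\ell)^b\beta^a\qquad(a+b\le2L).\tag{12}$$
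Newton's interpolation formula gives, for all real $r$ and integers $j$,
$$\Big|G(r+jw)-\sum_{b<L}\binom jb\nabla^bG(r)\Big|\le|j|^L\sup|\nabla^LG|\le|jw/\ell|^L.\tag{13}$$
The first inequality follows by induction on $L$: the remainder vanishes at $j=0$, and its difference in $j$ is the remainder of order $L-1$ for $\nabla G$.

*Anchored cells.* Apply (13) with $r=r(y)$. Then replace each $\nabla^bG(r_0+\tau)$ by its Taylor polynomial of degree $L-1$ in $\tau$. By (12), the result is a combination of test functions with coefficients in $[-1,1]$. The error is at most
$$|z|^L+\sum_{b<L}|z|^b(\beta|\tau|)^L=O(2^{-L})\,\bar d^{\,2},$$
because both $|z|$ and $\beta|\tau|$ are at most $\min(1/2,\bar d)$.

*Loose cells.* Fix $r_J\in J$. Replace $G(y)$ by $G(r_J+j(y)w)$ and apply (13). The coefficients again lie in $[-1,1]$. The error is at most $\omega_J+2^{-L}\bar d^{\,2}$, where
$$\omega_J=\sup_{j\in\mathbb Z}R_0(x-J-jw).$$
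The sets $x-J-jw$ are disjoint over all $J$ and $j$. A summable sequence is bounded by the sum of the absolute values of its successive differences. Therefore
$$\sum_J\omega_J\le\sum_J\sum_j\big|((E_w-1)R_0)(x-J-jw)\big|\le d(w)\le4k\delta .$$
If $J$ is a single point, then $\omega_J=0$. Otherwise the cell has mass at most $1/k+\delta/D\le3/k$ under each of $\nu_s$ and $\nu'_s$. So the terms $\omega_J$ contribute $O(\delta)$ to (10).

*Far cells.* Replace $G$ by its value at a fixed point of $I$. The error is at most $R_0(x-I)$. These numbers sum to at most $1$, and they vanish for single points. Every other far cell has mass at most $2\delta$ under each measure, so the contribution is $O(\delta)$.

By agreement, the approximating combination of test functions contributes at most $D\cdot\delta/D=\delta$ to (10). By (11), the errors $O(2^{-L})\bar d^{\,2}$ contribute $O(\delta)$. This proves (10), and with it Lemma 16. ∎

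## 4 Proof of Theorem 6

A *2-CSP* has variables over an alphabet $\Sigma$ and $m$ constraints, each on two distinct variables. We use the following results. Their sources state them for instances with linearly many constraints, in terms of the number of variables.

**Theorem 21.** Assume ETH.

(a) [BKM25] For some constant $A_0$, no algorithm running in time $|\Sigma|^{m/\log^{A_0}m}$ for large $m$ distinguishes satisfiable 2-CSPs from those in which at most half of the constraints can be satisfied.

(b) [GLRSW24, Theorem 1.2] For some constant $\gamma>0$ and every computable $f$, finding an assignment that satisfies $(1-\gamma)m$ constraints of a satisfiable 2-CSP requires time $f(m)|\Sigma|^{m^{1-o(1)}}$.

**Lemma 22.** Let $c$ be as in Theorem 6 and let $0<\gamma<1$. Suppose that $m\ge2$ and $\kappa(c,\epsilon)\ge1250m/\gamma$. From a 2-CSP with $m$ constraints one can construct, in time $\mathsf{poly}(|\Sigma|,1/\epsilon)$, an instance with at most $m|\Sigma|^2$ unit-profit items whose sizes are $c$-hypercontractive and have at most $18$ atoms each. If the 2-CSP is satisfiable, any $(\epsilon,\epsilon)$ approximation yields an assignment satisfying at least $(1-\gamma)m$ constraints.

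**Proof of Theorem 6.** Let $\epsilon<1$ be the largest power of two that satisfies the hypothesis of Lemma 22. For constant $\gamma$ we then have $\kappa=\Theta(m)$ and $1/\epsilon=\mathsf{poly}(m)$.

Since $n\le m|\Sigma|^2$ and $|\Sigma|\ge2$, a running time of $n^{\kappa/\log^A\kappa}$ becomes $|\Sigma|^{O(m/\log^{A-1}m)}$. With $\gamma=1/4$ and $A=A_0+2$, this contradicts Theorem 21(a). In the same way, time $f(\epsilon)n^{\kappa^{1-\eta}}$ contradicts Theorem 21(b). ∎

### 4.1 Proof of Lemma 22

Create one item for each constraint and each pair of values that satisfies it. For items $i,j$, let $\operatorname{conf}(i,j)$ be the number of variables to which they assign different values. Let $\operatorname{conf}(S)$ be the sum of these numbers over all unordered pairs in $S$. Two distinct items from the same constraint always conflict.

**Detecting conflicts.** Give distinct *keys* in $\{1,\dots,\Lambda\}$ to all variables and all (variable, value) pairs. Each item has two variable keys and two value keys. For item $i$, choose one of its four keys uniformly and give it a uniformly random sign, obtaining $K_i$. With probability $1/m$ the item *jumps*, and we set
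$$J_i=20\Lambda+4K_i+\mathbf 1[\text{the chosen key is a variable key}].$$
Otherwise $J_i=0$.

Every jump lies in $[16\Lambda,25\Lambda]$. So one jump never exceeds $40\Lambda$, and three jumps always do. Two jumps, of items $i$ and $j$, exceed $40\Lambda$ exactly when $K_i+K_j>0$, or when $K_i+K_j=0$ and both keys are variable keys.

Suppose the two items share $a$ variable keys and $b$ value keys. Then $\Pr[K_i+K_j=0]=2(a+b)/64$. By symmetry, their jumps exceed $40\Lambda$ with probability
$$\frac12-\frac{a+b}{64}+\frac{2a}{64}=\frac12+\frac{\operatorname{conf}(i,j)}{64}.$$
Hence every set $S$ of exactly $m$ items satisfies
$$\Pr\Big[\sum_{i\in S}J_i>40\Lambda\Big]=p_0+\frac{(1-1/m)^{m-2}}{64m^2}\operatorname{conf}(S).\tag{14}$$
Here $p_0$ is the probability of at least three jumps plus half the probability of exactly two. It depends only on $m$.

**Enforcing hypercontractivity.** Let $t=\lceil c^4\rceil\ge2$, and let $I_i$ be independent Bernoulli variables of mean $1/t$. Their kurtosis is $t^2/(t-1)-3\le t-1<c^4$. Define
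$$X_i=\Gamma I_i+J_i$$
for an integer $\Gamma\ge25\Lambda m$. By Minkowski's inequality and independence,
$$\frac{\|X_i-\mathbf EX_i\|_4}{\|X_i-\mathbf EX_i\|_2}\le(t-1)^{1/4}+\frac{25\Lambda\sqrt{2t}}{\Gamma}.$$
So a polynomially large $\Gamma$ makes $X_i$ $c$-hypercontractive. Each $X_i$ has at most $2\cdot9$ atoms.

Let $N$ be binomial with parameters $m$ and $1/t$, let $s$ be a mode of $N$, and put $q=\Pr[N=s]$. By Chebyshev's inequality,
$$q\ge\frac{3/4}{4\sqrt{m/t}+1}\ge\frac\mu7,\qquad\text{where }\mu=\min\{1,c^2/\sqrt m\}.$$

Set $C=\Gamma s+40\Lambda$ and $p=\Pr[N>s]+qp_0$. A set $S$ of $m$ items always overflows when $\sum_{i\in S}I_i>s$, and never when $\sum_{i\in S}I_i<s$. By (14), it therefore satisfies
$$\Pr[X_S>C]=p+g\cdot\operatorname{conf}(S),\qquad g=\frac{q(1-1/m)^{m-2}}{64m^2}\ge\frac{\mu}{1250m^2}.\tag{15}$$

**Decoding.** The hypothesis on $\kappa$ gives $\epsilon\le\gamma/(1250m)$ and $\epsilon\le c^2(\gamma/(1250m))^{3/2}$. Together these imply $\epsilon\le\gamma\mu/(1250m)$.

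If the 2-CSP is satisfiable, some $m$ items have no conflicts, so $\mathsf{OPT}\ge m$. Since $\epsilon<1/m$, an $(\epsilon,\epsilon)$ approximation contains at least $m$ items. Let $S$ consist of any $m$ of them. Sizes are non-negative, so $S$ has overflow probability at most $p+\epsilon$. By (15), $\operatorname{conf}(S)\le\epsilon/g\le\gamma m$.

Delete one item from each conflicting pair. At least $(1-\gamma)m$ items remain. They are mutually consistent and come from distinct constraints, so they extend to the required assignment. ∎

## Appendix A. Proof of Proposition 13

Let $X$ be one of the sizes, and let $\zeta=\epsilon/(100n)$. Compute a distribution within cdf distance $\zeta/2$ of $X$, and pass to $\lceil2/\zeta\rceil$ equally spaced quantiles. This gives $\hat X$ with $O(n/\epsilon)$ atoms and $\mathrm d_{\rm cdf}(\hat X,X)\le\zeta$. Put
$$a=\min\{t:\Pr[\hat X\le t]\ge2\zeta\},\qquad b=\max\{t:\Pr[\hat X\ge t]\ge2\zeta\},$$
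and let $\tilde X=\min(b,\max(a,\hat X))$. Then $\mathrm d_{\rm cdf}(\tilde X,X)\le3\zeta$. The cdf distance is subadditive under independent sums, so every overflow probability changes by at most $3n\zeta=0.03\epsilon$.

We claim that $\Pr[\tilde X>t]\le2\Pr[X>t]$ for all $t$.

- For $t\ge b$, the left side is zero.
- For $a\le t<b$, it equals $\Pr[\hat X>t]$, which is at least $2\zeta$ and within $\zeta$ of $\Pr[X>t]$.
- For $t<a$, we have $\Pr[X>t]\ge1-3\zeta\ge1/2$.

The same bound holds for lower tails. In particular, $\tilde X$ is non-negative, and it is constant if $X$ is.

It remains to check hypercontractivity when $c^4\le1/\epsilon$ and $\sigma^2=\operatorname{Var}X>0$. The tail bounds give $\mathbf E(\tilde X-\mathbf EX)^4\le2c^4\sigma^4$, and hence $\mathbf E(\tilde X-\mathbf E\tilde X)^4\le32c^4\sigma^4$.

The symmetrizations $W$ and $\tilde W$ of $X$ and $\tilde X$ are within cdf distance $6\zeta$. The function $\min(x^2,2c^4\sigma^2)$ has total variation $4c^4\sigma^2$. So Fact 8 gives
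$$2\operatorname{Var}\tilde X\ge\mathbf E\min(\tilde W^2,2c^4\sigma^2)\ge\sigma^2-24\zeta c^4\sigma^2\ge\tfrac34\sigma^2 .$$
The kurtosis of $\tilde X$ is therefore at most $32(8/3)^2c^4\le(5c)^4$. ∎
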